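\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\DA}{D_A^{(\alpha)}}
\newcommand{\dA}{d_A^{(\alpha)}}
\newcommand{\DR}{D_R^{(\alpha)}}
\newcommand{\class}{\mathcal{P}[m_P,\sigma_P,m_Q,\sigma_Q]}

\begin{document}

\title{\huge An Elementary Proof of the Tight Lower Bounds for
$\alpha$-Divergences Under Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nishiyama showed that, among pairs of probability measures on the real line
with given distinct means and given variances, the $\alpha$-divergence is
always minimized by a pair on two points if and only if $\alpha\in[-1,2]$.
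We give a short proof of both directions from one formula for a fourth
derivative, in which the factor $(2-\alpha)(1+\alpha)$ appears. When this
factor is non-negative, Rolle's theorem gives a pointwise inequality whose
integral is the lower bound. When it is negative, a fourth difference gives a
counterexample on three points. For equal means we recover that the infimum is
zero, apart from two cases with a vanishing variance in which it is infinite.
\end{abstract}

\section{Introduction}
The $\alpha$-divergences~\cite{cichocki} are a one-parameter family of
$f$-divergences~\cite{csiszar}. Up to constant factors, the family passes
through the two $\chi^2$-divergences ($\alpha=-1,2$), the two Kullback--Leibler
divergences ($\alpha=0,1$) and the squared Hellinger distance ($\alpha=1/2$).
Lower bounds on these quantities in terms of means and variances are used in
estimation theory and in thermodynamic uncertainty relations.

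For distinct means, the best such bound is attained by a pair of measures on two
points in the cases of the $\chi^2$-divergence~\cite{chapman}, the
Kullback--Leibler divergence~\cite{nishiyama-sason} and the Hellinger
distance~\cite{nishiyama-hellinger}. Nishiyama~\cite[Theorem~2]{nishiyama}
proved that this holds for all choices of the moments exactly when
$\alpha\in[-1,2]$. His proof treats $0<\alpha<1$ by Lagrange multipliers, an
analysis of mass escaping to infinity, a monotonicity lemma and discretization.
It reaches the rest of the interval through integral relations between different
orders, and it uses a separate limiting construction for necessity. The shortest
route to the inequality that we know of is due to Salazar~\cite{salazar}. He
uses the Stieltjes representation of an operator convex generator to write the
divergence as an integral of $\chi^2$-divergences of mixtures, applies the
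Hammersley--Chapman--Robbins bound to each, and checks that one two-point pair
is extremal for all of them. That route gives sufficiency but not necessity.
Operator convexity is also used by Bach~\cite{bach} to bound $f$-divergences
through moment matrices.

In this paper, we obtain both directions from the sign of $(k^2f)^{(4)}$, where
$f$ is the generator of the divergence and $k$ is an affine function. The tool
is Rolle's theorem. We need no integral representation, no operator convexity,
no previously known bound and no discretization, and all $\alpha\in[-1,2]$ are
treated at once. Two ideas are borrowed. Bounding an integral by an
interpolating minorant is the classical method for moment
problems~\cite{karlin}. The use of $k^2f$ comes from Hein\"avaara's work on
matrix convexity~\cite{heinavaara}, of which our Lemma~\ref{lem:pointwise} is a
special case in another form (see Remark~\ref{rem:kraus}). We prove that lemma
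directly, so the paper is self-contained.

Section~II fixes the notation, Section~III states the theorem, and Section~IV
proves it. Section~V is a brief conclusion. The three lemmas are verified in the
Appendices.

\section{Preliminaries}
Throughout, $\alpha$ is a real number and, for $t>0$,
\begin{align}
f(t):=\begin{dcases}
\frac{t^\alpha-t}{\alpha(\alpha-1)}, & \alpha\neq0,1,\\
-\log t, & \alpha=0,\\
t\log t, & \alpha=1.
\end{dcases}
\end{align}
In every case $f(1)=0$ and $f''(t)=t^{\alpha-2}$.

\begin{definition}
For $p,q>0$, put
\begin{align*}
F(p,q):=qf\Bigl(\frac pq\Bigr),\quad F(0,q):=q\lim_{t\to0}f(t),\quad
F(p,0):=p\lim_{t\to\infty}\frac{f(t)}t,\quad F(0,0):=0.
\end{align*}
If $P$ and $Q$ are probability measures with densities $p$ and $q$ with respect
to a measure $\mu$, their {\em $\alpha$-divergence} is
\begin{align}
\DA(P\|Q):=\int F(p,q)\,\dif\mu\in[0,\infty].
\end{align}
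The {\em binary $\alpha$-divergence} is $\dA(r\|s):=F(r,s)+F(1-r,1-s)$ for
$r,s\in[0,1]$.
\end{definition}
The function $F$ is homogeneous of degree one. For $p,q>0$, the value $F(p,0)$
is infinite exactly when $\alpha\geq1$, and $F(0,q)$ is infinite exactly when
$\alpha\leq0$.

\begin{definition}
We write $\class$ for the set of pairs $(P,Q)$ of Borel probability measures on
$\Reals$ with means $m_P,m_Q$ and finite variances $\sigma_P^2,\sigma_Q^2$,
where $\sigma_P,\sigma_Q\geq0$.
\end{definition}

\begin{definition}
For $\tau>0$, let $\ell_\tau(t):=f(\tau)+f'(\tau)(t-\tau)$ be the tangent line
to $f$ at $\tau$. For any affine function $\ell(t)=At+B$, let
$\hat\ell(p,q):=Ap+Bq$.
\end{definition}
For $p,q>0$ we have $\hat\ell_{p/q}(p,q)=F(p,q)$. More generally, for
$p,q\geq0$ not both zero,
\begin{align}\label{eq:tangent}
\hat\ell_\tau(p,q)\to F(p,q)\qquad\text{as }\tau\to p/q\in[0,\infty].
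\end{align}
The two boundary cases say that $f(\tau)-\tau f'(\tau)\to\lim_{t\to0}f(t)$ as
$\tau\to0$, and that $f'(\tau)\to\lim_{t\to\infty}f(t)/t$ as $\tau\to\infty$.
Both hold for every differentiable convex function on $(0,\infty)$.

\section{Main results}
For $m_P\neq m_Q$, define
\begin{align}
a&:=m_P-m_Q, &
v&:=\frac1{2|a|}\sqrt{(\sigma_Q^2-\sigma_P^2)^2
   +2a^2(\sigma_P^2+\sigma_Q^2)+a^4},\label{eq:v}\\
r&:=\frac12+\frac{\sigma_Q^2-\sigma_P^2+a^2}{4av}, &
s&:=\frac12+\frac{\sigma_Q^2-\sigma_P^2-a^2}{4av},\label{eq:rs}\\
u_1&:=m_P+2v(1-r), & u_2&:=m_P-2vr.\label{eq:u}
\end{align}

\begin{theorem}[Nishiyama~\cite{nishiyama}]\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item The inequality
\begin{align}\label{eq:bound}
\DA(P\|Q)\geq\dA(r\|s)
\end{align}
holds for all moments with $m_P\neq m_Q$ and all $(P,Q)\in\class$ if and only
if $\alpha\in[-1,2]$.

\item Let $m_P\neq m_Q$. Then $r,s\in[0,1]$, and the pair $(R,S)$ on
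$\{u_1,u_2\}$ with $R(u_1)=r$ and $S(u_1)=s$ lies in $\class$ and gives
equality in~\eqref{eq:bound}.

\item Let $m_P=m_Q$. Then
\begin{align}
\inf_{(P,Q)\in\class}\DA(P\|Q)=0,
\end{align}
unless $\sigma_Q=0<\sigma_P$ and $\alpha\geq1$, or $\sigma_P=0<\sigma_Q$ and
$\alpha\leq0$. In these two cases the infimum is $\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sec:proofs}.
\end{proof}

When $\sigma_P>0$, the identity $\sigma_P^2=4v^2r(1-r)$ from
Appendix~\ref{ap:binary} turns~\eqref{eq:u} into the form used
in~\cite{nishiyama}, namely $u_1=m_P+\sigma_P\sqrt{(1-r)/r}$ and
$u_2=m_P-\sigma_P\sqrt{r/(1-r)}$. The form~\eqref{eq:u} also covers
$\sigma_P=0$. The two exceptions in~(c) are not listed in~\cite{nishiyama},
where the proof of~(c) tacitly takes both variances to be positive.

As in~\cite{nishiyama}, the bound passes to the R\'enyi divergence $\DR$.

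\begin{corollary}
If $m_P\neq m_Q$ and $\alpha\in[0,2]$, then $\DR(P\|Q)\geq\DR(R\|S)$ for all
$(P,Q)\in\class$.
\end{corollary}

\begin{proof}
For $\alpha>0$, $\alpha\neq1$, the quantity
$\DR=\frac1{\alpha-1}\log\bigl(1+\alpha(\alpha-1)\DA\bigr)$ is an increasing
function of $\DA$. Also $D_R^{(1)}=D_A^{(1)}$ and
$D_R^{(0)}=\lim_{\alpha\downarrow0}\DR$.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}
\subsection{Lemmas}
The first lemma shows where the interval $[-1,2]$ comes from.

\begin{lemma}\label{lem:fourth}
For every $\alpha\in\Reals$, every affine function $k$ and every $t>0$,
\begin{align}\label{eq:fourth}
(k^2f)^{(4)}(t)=\frac{t^{\alpha-4}}3\Bigl[(2-\alpha)(1+\alpha)\,k(t)^2
+4\bigl(3tk'+(\alpha-2)k(t)\bigr)^2\Bigr].
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:fourth}.
\end{proof}

\begin{lemma}\label{lem:pointwise}
Let $\alpha\in[-1,2]$, let $t_1,t_2>0$ be distinct, and let $c$ be the affine
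function that agrees with $f$ at $t_1$ and $t_2$. For all $t>0$ and all
$x\in\Reals$,
\begin{align}\label{eq:pointwise}
f(t)\geq x^2\,\ell_{t_1}(t)+2x(1-x)\,c(t)+(1-x)^2\,\ell_{t_2}(t).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:pointwise}.
\end{proof}

\begin{lemma}\label{lem:binary}
If $m_P\neq m_Q$, then $r,s\in[0,1]$, and the pair $(R,S)$ of
Theorem~\ref{thm:main}(b) is the one and only pair in $\class$ that is carried
by a two-point set.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:binary}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Item~(b) follows from Lemma~\ref{lem:binary} and the definition of $\dA$.

\begin{proof}[Proof of the sufficiency in (a)]
Let $\alpha\in[-1,2]$ and fix distinct $t_1,t_2>0$. Put $t=p/q$
in~\eqref{eq:pointwise} and multiply by $q$:
\begin{align}\label{eq:homog}
F(p,q)\geq x^2\,\hat\ell_{t_1}(p,q)+2x(1-x)\,\hat c(p,q)
+(1-x)^2\,\hat\ell_{t_2}(p,q).
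\end{align}
By taking limits, this holds for all $p,q\geq0$. Now let $p=p(u)$ and $q=q(u)$
be the densities of $(P,Q)\in\class$, let $x=(u-u_2)/(u_1-u_2)$, and integrate
with respect to $\mu(\dif u)$.

The right side integrates to $\int\phi\,\dif P+\int\psi\,\dif Q$, where $\phi$
and $\psi$ are polynomials in $u$ of degree at most two. Its value is therefore
unchanged if $(P,Q)$ is replaced by $(R,S)$. Since $x=1$ at $u_1$ and $x=0$ at
$u_2$, we get
\begin{align}
\DA(P\|Q)\geq\hat\ell_{t_1}(r,s)+\hat\ell_{t_2}(1-r,1-s).
\end{align}
As $r\neq s$, the ratios $r/s$ and $(1-r)/(1-s)$ are distinct points of
$[0,\infty]$. Let $t_1$ and $t_2$ tend to them. By~\eqref{eq:tangent}, the
right side tends to $\dA(r\|s)$.
\end{proof}

\begin{proof}[Proof of the necessity in (a)]
Let $\alpha\notin[-1,2]$ and $k(t):=1+\frac{2-\alpha}3(t-1)$. The second square
in~\eqref{eq:fourth} vanishes at $t=1$, so
$(k^2f)^{(4)}(1)=(2-\alpha)(1+\alpha)/3<0$. Choose $\epsilon\in(0,1/2)$ such
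that $k>0$ and $(k^2f)^{(4)}<0$ on $I:=[1-2\epsilon,1+2\epsilon]$, and set
\begin{align*}
W_3:=\delta_{1-2\epsilon}+6\delta_1+\delta_{1+2\epsilon},\qquad
W_2:=4\delta_{1-\epsilon}+4\delta_{1+\epsilon}.
\end{align*}
For $G\in C^4(I)$, the integral $\int G\,\dif(W_3-W_2)$ is a fourth difference,
so it equals $\epsilon^4G^{(4)}(\tau)$ for some $\tau\in I$. It is thus zero for
polynomials of degree at most three, and negative for $G=k^2f$. In particular,
$Z_P:=\int tk^2\,\dif W_n$ and $Z_Q:=\int k^2\,\dif W_n$ do not depend on
$n\in\{2,3\}$.

Let $P_n$ and $Q_n$ be the images of the probability measures
$tk^2\,\dif W_n/Z_P$ and $k^2\,\dif W_n/Z_Q$ under the injective map
$t\mapsto1/k(t)$. Their moments of order $j=1,2$ are
\begin{align*}
\frac1{Z_P}\int tk^{2-j}\,\dif W_n\qquad\text{and}\qquad
\frac1{Z_Q}\int k^{2-j}\,\dif W_n,
\end{align*}
which do not depend on $n$ either. The measures $P_2$ and $Q_2$ live on the same
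two points and are different, so their means differ. By
Lemma~\ref{lem:binary}, $\DA(P_2\|Q_2)$ is the value $\dA(r\|s)$ for these
moments. Finally,
\begin{align*}
\DA(P_n\|Q_n)=\frac1{\alpha(\alpha-1)}
\Bigl(Z_P^{-\alpha}Z_Q^{\alpha-1}\int t^\alpha k^2\,\dif W_n-1\Bigr).
\end{align*}
Since $t^\alpha=\alpha(\alpha-1)f(t)+t$ and $tk^2$ is a cubic,
\begin{align}
\DA(P_3\|Q_3)-\dA(r\|s)
=Z_P^{-\alpha}Z_Q^{\alpha-1}\int k^2f\,\dif(W_3-W_2)<0.
\end{align}
Hence $(P_3,Q_3)$ violates~\eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of (c)]
Let $m$ be the common mean and $N>\max(\sigma_P,\sigma_Q)$. Let $P$ put mass
$\sigma_P^2/(2N^2)$ at each of $m\pm N$ and the rest at $m$, and define $Q$ in
the same way with $\sigma_Q$. Then $(P,Q)\in\class$ and
\begin{align*}
\DA(P\|Q)=F\Bigl(1-\frac{\sigma_P^2}{N^2},\,1-\frac{\sigma_Q^2}{N^2}\Bigr)
+\frac{F(\sigma_P^2,\sigma_Q^2)}{N^2}.
\end{align*}
Outside the two exceptional cases $F(\sigma_P^2,\sigma_Q^2)$ is finite, so this
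tends to $F(1,1)=0$ as $N\to\infty$. In the first exceptional case, every
admissible pair has $Q=\delta_m$ and $P\neq\delta_m$. The set $\{q=0<p\}$ then
has positive measure, and $F(p,q)=\infty$ on it. The second case is the same
with the set $\{p=0<q\}$.
\end{proof}

\begin{remark}\label{rem:kraus}
In terms of divided differences, Lemma~\ref{lem:pointwise} says that Kraus's
matrix $(f[t_i,t_j,t])_{i,j=1,2}$ is positive semidefinite~\cite{kraus}. For
smooth $f$, the equivalence of this property with $(k^2f)^{(4)}\geq0$ for all
affine $k$ is the case $n=2$ of~\cite[Theorem~5.3]{heinavaara}; see
also~\cite{hansen}.
\end{remark}

\begin{remark}
The proof of~\eqref{eq:bound} uses only the convexity of $f$ and the inequality
$(k^2f)^{(4)}\geq0$. By the first equality in~\eqref{eq:leibniz} below, it
applies unchanged to any $f\in C^4(0,\infty)$ with $f(1)=0$, $f''>0$ and
$3f''f^{(4)}\geq4(f''')^2$. The last condition says that $(f'')^{-1/3}$ is
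concave. Such an $f$ need not be analytic, and so need not be operator convex.
\end{remark}

\section{Conclusion}
We have reproved that, for distinct means, two-point pairs always minimize the
$\alpha$-divergence under mean and variance constraints if and only if
$\alpha\in[-1,2]$. Both directions come from the identity~\eqref{eq:fourth}.
Inside the interval it makes $(k^2f)^{(4)}$ non-negative for every affine $k$,
which gives the pointwise bound~\eqref{eq:pointwise}. Outside the interval it
identifies a $k$ for which this derivative is negative at $t=1$, and that $k$
gives the counterexample.

\appendices
\section{Proof of Lemma~\ref{lem:fourth}}\label{ap:fourth}
\begin{proof}
By the Leibniz rule and $f''=t^{\alpha-2}$,
\begin{align}\label{eq:leibniz}
(k^2f)^{(4)}&=k^2f^{(4)}+8kk'f'''+12(k')^2f''\nonumber\\
&=t^{\alpha-4}\bigl[(\alpha-2)(\alpha-3)k^2+8(\alpha-2)k\,tk'+12(tk')^2\bigr].
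\end{align}
Completing the square in $tk'$ gives~\eqref{eq:fourth}.
\end{proof}

\section{Proof of Lemma~\ref{lem:pointwise}}\label{ap:pointwise}
\begin{proof}
By continuity we may assume $t\neq t_1,t_2$. Let $k_1,k_2$ be the affine
functions with $k_1(t_2)=k_2(t_1)=0$, $k_1(t)=x$ and $k_2(t)=1-x$, and set
\begin{align*}
G:=k_1^2\,(f-\ell_{t_1})+2k_1k_2\,(f-c)+k_2^2\,(f-\ell_{t_2}).
\end{align*}
The claim is that $G(t)\geq0$. Each of the three terms has a double zero at
$t_1$ and at $t_2$. Also, $G$ differs from $(k_1+k_2)^2f$ by a polynomial of
degree at most three, so $G^{(4)}\geq0$ by Lemma~\ref{lem:fourth}.

Write $G(t)=C(t-t_1)^2(t-t_2)^2$. The function
$y\mapsto G(y)-C(y-t_1)^2(y-t_2)^2$ has the five zeros $t_1,t_1,t_2,t_2,t$,
counted with multiplicity. By Rolle's theorem, its fourth derivative vanishes at
some $\tau>0$. Thus $24C=G^{(4)}(\tau)\geq0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:binary}}\label{ap:binary}
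\begin{proof}
Regard $v>0$, $r$, $s$ and $u_2$ as unknowns, and consider the pair on
$\{u_1,u_2\}$, with $u_1=u_2+2v$, that gives masses $r$ and $s$ to $u_1$. It has
the prescribed moments exactly when $u_2=m_P-2vr$ and
\begin{align}\label{eq:system}
2v(r-s)=a,\qquad 4v^2r(1-r)=\sigma_P^2,\qquad 4v^2s(1-s)=\sigma_Q^2.
\end{align}
Given the first equation, the difference of the other two reads
$2va(r+s-1)=\sigma_Q^2-\sigma_P^2$. These two linear equations for $r$ and $s$
are equivalent to~\eqref{eq:rs}. The second equation in~\eqref{eq:system} then
becomes
\begin{align*}
v^2=\sigma_P^2+\frac{(\sigma_Q^2-\sigma_P^2+a^2)^2}{4a^2},
\end{align*}
which is~\eqref{eq:v}. So the system has exactly one solution, given
by~\eqref{eq:v}--\eqref{eq:u}, and~\eqref{eq:system} forces $r,s\in[0,1]$.
\end{proof}

\end{document}
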